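# Orthogonal Random Features beyond the Variance: The Sharp Range of Convex Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal random features built from $p$ columns of a $d\times d$ Haar matrix estimate a Bessel kernel. Demni and Kadri proved that they have smaller variance than independent features on an interval of distances whose length is linear in $d$, whatever the value of $p$. We determine how far this comparison extends when the square is replaced by an arbitrary convex loss. The answer is governed by the number $q=d-p$ of unused columns. For $q\le1$, the comparison already fails at distance $2\pi$. Once $q$ exceeds an absolute constant, it holds up to a constant multiple of $\sqrt{dq}$. For $q\ge C\log d$, we find the range to first order. It is $\sqrt{dq\log q/2}$ when $q=o(d/\log d)$, and it saturates at $d/2$ when $q$ reaches $2(1-\log2)\,d/\log d$. Before saturation, the obstruction is arithmetic and comes from lattice points on spheres.

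## 1 Introduction

Random Fourier features (Rahimi and Recht, 2007) estimate a translation-invariant kernel by

$$\tilde k(x,y)=\frac1p\sum_{i=1}^p\cos\big(w_i^\top(x-y)\big),\tag{1}$$

where the frequencies $w_i\in\mathbb R^d$ are independent samples from the spectral measure of the kernel. Orthogonal random features (ORF) keep the law of each frequency but make the frequencies mutually orthogonal (Yu et al., 2016). Their benefit is usually measured by the variance of (1); see Choromanski et al. (2018) and Reid et al. (2025).

Demni and Kadri (2024) studied the case where the $w_i$ are columns of a Haar orthogonal matrix. They expressed the mean and the variance of (1) through Bessel functions. They then showed that the summands are negatively correlated until $z=\|x-y\|$ is of order $d$, and they stressed that this range does not depend on $p$. This is the basis of their conclusion that ORF are less dispersed than random Fourier features.

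The standard strong meaning of "less dispersed" is the convex order. It compares all convex losses at once, including the mean absolute error, the higher moments, and the exponential moments behind Chernoff bounds. Much less is known at this level. The closest result is Corollary 1 of Lin et al. (2020), which compares exponential moments when the integrand is monotone in $|w^\top(x-y)|$. For the cosine and unit frequencies, this means $z\le\pi$. For other integrands, they split the function into monotone parts and obtain weaker bounds. The spherical Young inequality of Carlen, Lieb and Loss (2004) applies at every distance, but gives half the Chernoff exponent of independent sampling. The kernel varies on the scale $z\asymp\sqrt d$, so the known exact comparison only covers kernel values $1-O(1/d)$.

Our results are the following, with $q=d-p$.

- For full blocks, convex domination fails at $z=2\pi$ in every dimension $d\ge3$.
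- Leaving a constant number of columns unused restores it on the scale $\sqrt d$. More generally, it holds for $z\le\sqrt{dq}/100$.
- For $q\ge C\log d$, we determine its range up to a factor $1+o(1)$. In particular, a range linear in $d$ requires, and is obtained by, leaving on the order of $d/\log d$ columns unused.

Two classical ideas enter the proofs. Deducing negative dependence from monotone conditional expectations is due to Joag-Dev and Proschan (1983), and its link with the convex order is in Shao (2000). Our theta-function integral is the one used in the circle method for sums of squares (Hardy, 1920). Lattice points in shifted high-dimensional balls are studied, with other aims, by Mazo and Odlyzko (1990) and Ji (2026).

Section 2 fixes the notation and Section 3 states the results. Section 4 evaluates the limiting threshold, and Section 5 concludes. Complete proofs are in the appendices.

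## 2 Notation and preliminaries

Let $2\le p\le d$, and put $q=d-p$, $\nu=d/2-1$ and $z=\|x-y\|$. The normalized Bessel function is

$$j_\mu(z)=\Gamma(\mu+1)(2/z)^\mu J_\mu(z).$$

We write $\tilde k_{ORF}$ for (1) when $w_1,\dots,w_p$ are columns of a $d\times d$ Haar orthogonal matrix. It has the law of $p^{-1}\sum_{i\le p}\cos(zu_i)$, where $u$ is uniform on $S^{d-1}$.

We write $\tilde k_{IID}$ for (1) when the $w_i$ are independent and uniform on $S^{d-1}$. This is the random Fourier estimator of the same kernel. Its variance is the intermediate term in Demni and Kadri's comparison with Gaussian frequencies.

**Theorem 1 (Mean and variance).** *Both estimators have mean $j_\nu(z)$, and*

$$V[\tilde k_{ORF}]-V[\tilde k_{IID}]=\frac{p-1}{p}\Big(j_\nu(\sqrt2z)-j_\nu(z)^2\Big).\tag{2}$$

*This difference is nonpositive for $z\le\nu/\sqrt2$.*

*Proof.* This is contained in Section 3 and Appendices C and D of Demni and Kadri (2024). ∎

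For bounded random variables, $X\preceq Y$ means that $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi:\mathbb R\to\mathbb R$. This relation is transitive, and it is preserved by mixtures and by adding an independent variable. It forces equal means, which is why we compare ORF with $\tilde k_{IID}$. The *range of convex domination* is

$$Z(p,d)=\sup\{z_0\ge0:\ \tilde k_{ORF}\preceq\tilde k_{IID}\text{ for all }z\le z_0\}.$$

Finally, let

$$\psi(s)=\begin{cases}1-\sqrt{1-s^2}+\log\dfrac{1+\sqrt{1-s^2}}2,&0\le s\le1,\\[2mm]1+\log(s/2),&s\ge1,\end{cases}\qquad\Lambda(z)=2\nu\,\psi(z/\nu).$$

Both functions are increasing. For $z\le\nu$ and $d\ge4$, the quantity $j_\nu(z)^2$ equals $e^{-\Lambda(z)}$ up to a factor $O(d)$ (Lemma 7).

## 3 Main results

We begin with the usual choice of block size.

**Proposition 2 (Full blocks).** *If $d\ge3$ and $q\in\{0,1\}$, then $\pi\le Z(p,d)\le2\pi$. Moreover, at $z=2\pi$,*

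$$\lim_{t\to+\infty}\frac{\mathbb E\,e^{t\tilde k_{ORF}}}{\mathbb E\,e^{t\tilde k_{IID}}}=\infty .$$

*Sketch of proof.* The lower bound is the known monotone case. At $z=2\pi$, the sphere of radius $z$ meets $2\pi\mathbb Z^d$. Near such a point all the cosines are close to $1$, and the equation of the sphere supplies one of the required conditions for free. See Appendix B. ∎

The picture changes when a few columns are left out.

**Theorem 3 (Unused columns).** *There is an absolute constant $q_0$ such that, for $q\ge q_0$,*

$$Z(p,d)\ge\max\Big\{\frac q4,\ \frac{\sqrt{dq}}{100}\Big\}.$$

*Sketch of proof.* Split the features into two groups and give half of the unused coordinates to each. The radii of the two resulting subvectors move in opposite directions. It therefore suffices to show that the sum of cosines in each group decreases stochastically with its radius. This reduces to the positivity of a weighted lattice sum. That sum has negative terms, but a double count shows that they are outweighed. See Appendix C. ∎

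At $z=\sqrt{dq}/100$ the kernel is at most $e^{-q/20000}$. A number of unused columns independent of $d$ thus suffices to follow the kernel down to any fixed positive value.

**Remark 4.** We prove Theorem 3 for frequencies with arbitrary norms $\rho_i\in[1/2,1]$. By mixing, the norms may be random and independent of the directions. This covers the ORF of Yu et al. (2016) for the Gaussian kernel of bandwidth $\sigma$, provided that the $\chi_d$ variables are conditioned to lie in $[2\sqrt d/3,\,4\sqrt d/3]$. The conditioning changes the kernel by $e^{-\Omega(d)}$. Orthogonal directions are then at least as good as independent ones for every convex loss whenever $\|x-y\|/\sigma\le3\sqrt q/400$.

Our main theorem identifies the exact range.

**Theorem 5 (Sharp range).** *Define $z_*\in(0,\nu]$ by*

$$\Lambda(z_*)=\min\Big\{\tfrac12\,q\log q,\ \Lambda(\nu)\Big\}.$$

*There is an absolute constant $C_0$ such that, as $d\to\infty$,*

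$$Z(p,d)=(1+o(1))\,z_*\qquad\text{uniformly for }C_0\log d\le q\le d-2.\tag{3}$$

*For $8\le q\le C_0\log d$, one has $Z(p,d)=O\big(\sqrt{d(\log d+q\log q)}\big)$.*

*Sketch of proof.* We expand the density of $(zu_1,\dots,zu_p)$ modulo $2\pi$. Two terms compete. One comes from the negative covariance in (2) and has size about $e^{-\Lambda(z)}$. The other oscillates, because squared lengths in $2\pi\mathbb Z^p$ are multiples of $4\pi^2$. The unused coordinates damp it to about $(d/z^2)^{q/2}$.

While the first term dominates, the features are negatively dependent. When the second dominates, an exponential loss reverses the comparison at suitable values of $z$. Slightly beyond $z=\nu$, even the variance comparison fails. See Appendix D. ∎

Since $\psi(s)\sim s^2/4$ at $0$ and $\psi(1)=1-\log2$, formula (3) gives

$$Z(p,d)\sim\begin{cases}\sqrt{\tfrac12\,d\,q\log q},&C_0\log d\le q=o(d/\log d),\\[1mm] d/2,&q\ge(2-2\log2+o(1))\,d/\log d.\end{cases}$$

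Before saturation, convex domination lasts until the kernel has dropped to $q^{-(1+o(1))q/4}$.

Each of our counterexamples violates the comparison for a loss $e^{t\tilde k}$. Indeed, a larger variance does so for small $t$. Hence (3) is also the range of domination of the moment generating function.

**Corollary 6 (Moments and tails).** *If $z<Z(p,d)$, $r\ge1$ and $\varepsilon>0$, then*

$$\mathbb E|\tilde k_{ORF}-j_\nu(z)|^r\le\mathbb E|\tilde k_{IID}-j_\nu(z)|^r,\qquad\mathbb P\big(|\tilde k_{ORF}-j_\nu(z)|\ge\varepsilon\big)\le2e^{-p\varepsilon^2/2}.$$

*Every Chernoff bound for $\tilde k_{IID}$ holds for $\tilde k_{ORF}$ with the same constants. The same conclusions hold for averages of independent blocks of size $p$, with the total number of features in the exponent.*

*Proof.* Apply the convex order to $|\cdot-j_\nu(z)|^r$ and to exponentials, and use Hoeffding's lemma. Independent blocks can be replaced one at a time. ∎

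## 4 Numerical illustrations

Take $q\sim\kappa d/\log d$. By Theorem 5, $Z(p,d)/d\to s/2$, where $2\psi(s)=\min\{\kappa,\,2-2\log2\}$. The table evaluates this formula and involves no simulation.

| $\lim Z/d$ | $0.1$ | $1/4$ | $1/(2\sqrt2)$ | $0.4$ | $1/2$ |
|---|---|---|---|---|---|
| least $\kappa$ | $0.020$ | $0.129$ | $0.269$ | $0.354$ | $0.614$ |

The values $1/4$ and $1/(2\sqrt2)$ correspond to the intervals that Demni and Kadri obtain for the variance and for the covariance.

By (2), a block of size $p$ retains a fraction $(p-1)/(d-1)$ of the variance reduction per feature of a full block. The largest possible range is therefore reached while giving up only a fraction $O(1/\log d)$ of that reduction.

## 5 Conclusion

Unlike the variance comparison, convex domination of ORF depends strongly on the block size. Its range grows from a constant to $d/2$ as the number of unused columns grows from $0$ to about $0.614\,d/\log d$. Before saturation, the failures we exhibit lie in the far upper tail.

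The constants $q_0$ and $C_0$ produced by our proofs are large, and we have not optimized them. For $q_0\le q<C_0\log d$, our two bounds differ by a factor $O(\sqrt{\log d})$. For $2\le q<q_0$, our only lower bound is $\pi$.

## A Auxiliary estimates

Throughout the appendices, $\tau=z^2/d$.

On $(0,1]$, the ratio $\psi'(s)/s=1/(1+\sqrt{1-s^2})$ is strictly increasing. Hence $\psi$ is convex there, and $\psi(s)/s^2$ increases strictly from $1/4$ to $1-\log2$. For large $d$, it follows that

$$\tau\le\Lambda(z)\le5\tau/4\qquad(0\le z\le\nu).\tag{4}$$

We also have

$$\psi(\sqrt2s)>2\psi(s),\qquad\psi(\sqrt3s)\ge2\psi(s)+s^2/6\qquad(0<s\le1).\tag{5}$$

For $s\le1/\sqrt2$, the first inequality follows from the monotonicity of $\psi(s)/s^2$. On $[1/\sqrt2,1]$, the difference of its two sides has derivative $(2\sqrt{1-s^2}-1)/s$. The minimum is therefore at an endpoint, and the value at $1$ is $\frac32\log2-1>0$. The second inequality follows from the first because $\psi'(v)\ge v/3$ on $[0,\sqrt3]$.

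**Lemma 7.** *Let $\mu\ge1$.*

*(a) $|j_\mu(z)|\le3\sqrt\mu\,e^{-\mu\psi(z/\mu)}$ for all $z\ge0$.*

*(b) $j_\mu(z)\ge e^{-\mu\psi(z/\mu)}$ for $0\le z\le\mu$.*

*(c) If $n\ge1$ and $0\le nz\le\mu$, then $j_\mu(nz)\le j_\mu(z)^{n^2}$ and $j_\mu(z)\le e^{-z^2/(4\mu+4)}$.*

*(d) For large $d$ and $\sqrt d\le z\le\nu$, one has $|j_\nu(\sqrt2z)|\le\big(1-\frac1{4d}\big)j_\nu(z)^2$.*

*Proof.* (a) Use $\Gamma(\mu+1)\le3\sqrt\mu(\mu/e)^\mu$ together with the bounds (DLMF 10.14.1 and 10.14.5)

$$|J_\mu|\le1,\qquad|J_\mu(\mu s)|\le\Big(\frac{s\,e^{\sqrt{1-s^2}}}{1+\sqrt{1-s^2}}\Big)^\mu\quad(0<s\le1).$$

For the other parts, we recall from Watson (1995, Chapter XV) that the positive zeros $a_k$ of $j_\mu$ exceed $\mu$ and satisfy

$$j_\mu(z)=\prod_k\Big(1-\frac{z^2}{a_k^2}\Big),\quad\sum_ka_k^{-2}=\frac1{4(\mu+1)},\quad\sum_ka_k^{-4}=\frac1{16(\mu+1)^2(\mu+2)}.$$

(b) The function $r=-j_\mu'/j_\mu$ solves $r'=1+r^2-(2\mu+1)r/z$. The increasing function $r_0(z)=\psi'(z/\mu)$ solves $1+r_0^2-2\mu r_0/z=0$. Near $0$, we have $r\sim z/(2\mu+2)$ and $r_0\sim z/(2\mu)$, so $r<r_0$. At a first contact in $(0,\mu)$ we would have $r'=-r/z<0<r_0'$, which is impossible. Integrating $r\le r_0$ gives (b).

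(c) As in Demni and Kadri (2024), apply $1-n^2v\le(1-v)^{n^2}$ and $1-v\le e^{-v}$ to each factor of the product.

(d) If $\sqrt2z\le\nu$, apply $(1-2v)/(1-v)^2\le e^{-v^2}$ to each factor. This gives

$$0<j_\nu(\sqrt2z)/j_\nu(z)^2\le e^{-\tau^2/(2d+4)}\le1-\tfrac1{4d}.$$

If $\nu/\sqrt2\le z\le\nu$, then (a), (b) and (5) show that the modulus of this ratio is exponentially small in $d$. ∎

Fix $\rho_1,\dots,\rho_p\in[1/2,1]$. For $A\subset\{1,\dots,p\}$, put $S_A=\sum_{i\in A}\cos(\rho_izu_i)$. Write $X\oplus Y$ for the sum of independent copies of $X$ and $Y$.

Call a pair $(A,\ell)$ *monotone up to $z$* if, for every smooth nondecreasing $f$, the function

$$R\mapsto\mathbb Ef\Big(\sum_{i\in A}\cos(\rho_iRv_i)\Big)\tag{6}$$

is nonincreasing on $[0,z]$. Here $v$ is uniform on the unit sphere of $\mathbb R^A\times\mathbb R^\ell$.

**Lemma 8.** *Let $A,B$ be disjoint and nonempty.*

*(a) If $\operatorname{Cov}(f(S_A),g(S_B))\le0$ for all smooth nondecreasing $f,g$, then $S_A+S_B\preceq S_A\oplus S_B$.*

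*(b) The hypothesis of (a) holds if $(A,\ell)$ and $(B,\ell')$ are monotone up to $z$ and $|A|+\ell+|B|+\ell'=d$.*

*Proof.* (a) By approximation,

$$H(s,t):=\mathbb P(S_A>s,S_B>t)-\mathbb P(S_A>s)\mathbb P(S_B>t)\le0.$$

For smooth convex $\Phi$, Fubini's theorem gives

$$\mathbb E\Phi(S_A+S_B)-\mathbb E\Phi(S_A\oplus S_B)=\iint\Phi''(s+t)H(s,t)\,ds\,dt\le0.$$

General convex functions follow by mollification.

(b) Partition the $d$ coordinates into $A'\supset A$ and $B'\supset B$, of sizes $|A|+\ell$ and $|B|+\ell'$. Given $U=\sum_{i\in A'}u_i^2$, the two subvectors of $u$ are independent and uniform on spheres of radii $\sqrt U$ and $\sqrt{1-U}$. The covariance in (a) therefore equals that of $\mathbb E[f(S_A)\mid U]$ and $\mathbb E[g(S_B)\mid U]$. The first is nonincreasing in $U$ and the second is nondecreasing, so their covariance is nonpositive. ∎

## B Proof of Proposition 2

Here all $\rho_i=1$. For $R\le\pi$, each $\cos(Rv_i)$ is nonincreasing in $R$, so every pair is monotone up to $\pi$. Detaching one feature at a time with Lemma 8 gives $Z(p,d)\ge\pi$ for all $p$.

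Now fix $d\ge3$, take $z=2\pi$, and let $t\to\infty$. Constants may depend on $d$. The density of $u_1$ is bounded and the maxima of the cosine are nondegenerate. Hence

$$\mathbb E\,e^{tp(\tilde k_{IID}-1)}=\big(\mathbb E\,e^{t(\cos2\pi u_1-1)}\big)^p=O(t^{-p/2}).$$

Consider the event that $u_1>0$, that $|u_i|\le t^{-1/2}$ for $2\le i\le p$, and that $|u_i|\le t^{-1/4}$ for $i>p$. Its probability is at least $c\,t^{-(p-1)/2-q/4}$. On this event $1-u_1=O(t^{-1/2})$, so $\sum_{i\le p}(1-\cos2\pi u_i)=O(1/t)$. Therefore

$$\frac{\mathbb E\,e^{tp\tilde k_{ORF}}}{\mathbb E\,e^{tp\tilde k_{IID}}}\ge c'\,t^{(2-q)/4},$$

which tends to infinity when $q\le1$. ∎

## C Proof of Theorem 3

Let $\ell$ be an integer larger than a suitable absolute constant. Put $m=\ell/2$ and $\mu=m+\frac12$, and define

$$h(t,\theta)=\sum_{\xi\in\theta+2\pi\mathbb Z}\xi\,(t-\xi^2)_+^{m-1}.$$

The characteristic function of the density proportional to $(1-\xi^2)_+^m$ is $j_\mu$. Apply Poisson summation to $(t-\xi^2)_+^m$ and differentiate in $\theta$, which Lemma 7(a) justifies. For $t>0$, this gives

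$$h(t,\theta)=\kappa_\mu t^\mu\sum_{n\ge1}n\,j_\mu(n\sqrt t)\sin n\theta,\qquad\kappa_\mu>0.\tag{7}$$

**Lemma 9.** *Let $\theta\in[0,\pi]$ and $D=\kappa_\mu\mu^{2\mu}(2/e)^\mu\sin\theta$. Then:*

*(a) $h(t,\theta)\ge0$ for $t\le\mu^2$;*

*(b) $h(t,\theta)\ge\frac12\,4^{-\mu}D$ for $\mu^2/4\le t\le\mu^2$;*

*(c) $|h(t,\theta)|\le6\sqrt\mu\,(t/\mu^2)^{\mu/2}D$ for $t\ge\mu^2$.*

*Proof.* Part (c) follows from (7), Lemma 7(a), the bound $|\sin n\theta|\le n\sin\theta$, and $\sum_n n^{2-\mu}\le2$.

*The range $4\mu+4\le t\le\mu^2$.* With $R=\sqrt t$, we claim that

$$\sum_{n\ge2}n^2|j_\mu(nR)|\le\tfrac12\,j_\mu(R).\tag{8}$$

By Lemma 7(c), $j_\mu(R)\le1/e$, and the terms with $nR\le\mu$ sum to at most

$$j_\mu(R)\sum_{n\ge2}n^2e^{1-n^2}<\tfrac14\,j_\mu(R).$$

Let $n_0$ be the first $n$ with $nR>\mu$, so that $2\le n_0\le\sqrt\mu$. Put

$$\delta_0=\min_{0\le s\le1}\big[\psi(\max\{1,2s\})-\psi(s)\big]>0.$$

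For $n\ge n_0$, Lemma 7(a) and (b) give

$$|j_\mu(nR)|\le3\sqrt\mu\,e^{-\delta_0\mu}(n_0/n)^\mu j_\mu(R).$$

Since $\sum_{n\ge n_0}n^2(n_0/n)^4\le\mu^2$, these terms contribute at most $3\mu^{5/2}e^{-\delta_0\mu}j_\mu(R)$. This proves (8) for large $\mu$.

Consequently $h(t,\theta)\ge\frac12\kappa_\mu t^\mu j_\mu(R)\sin\theta$. This gives (a) in the present range. It also gives (b), because $j_\mu(R)\ge(2/e)^\mu$ by Lemma 7(b).

*The range $0<t<4\mu+4$.* Let $g(\xi)=\xi(1-\xi^2/t)_+^{m-1}$ and $\xi_0=\sqrt{t/(2m-1)}\le\pi/2$. Then

$$g'(\xi)=(1-\xi^2/t)_+^{m-2}(1-\xi^2/\xi_0^2),$$

and

$$t^{1-m}h=\sum_{k\ge0}\big[g(2\pi k+\theta)-g(2\pi k+2\pi-\theta)\big]=g(\theta)-\sum_{k\ge1}\big[g(2\pi k-\theta)-g(2\pi k+\theta)\big].$$

If $\theta\ge\xi_0$, every term of the first sum is nonnegative, since $g$ is nonincreasing on $[\xi_0,\infty)$.

If $\theta<\xi_0$, Bernoulli's inequality gives $g(\theta)\ge\theta/2$. For $\xi\ge2\pi k-\theta$ with $k\ge1$, the ratio $v=\xi^2/\xi_0^2$ is at least $(4k-1)^2$, and $|g'(\xi)|\le ve^{-0.45v}$ once $m\ge16$. The last sum is therefore at most

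$$2\theta\sum_{k\ge1}(4k-1)^2e^{-0.45(4k-1)^2}\le\theta/3.$$

Thus $h\ge0$ in both cases. For $t\le0$, $h$ vanishes. ∎

**Lemma 10.** *Let $\mathcal L\subset\mathbb R^k$, $k\ge0$, be a product of two-sided arithmetic progressions with steps in $(0,4\pi]$. If $T\le\max\{\mu^2,\,k\mu/400\}$ and $\theta\in[0,\pi]$, then*

$$\sum_{v\in\mathcal L}h(T-\|v\|^2,\theta)\ge0.$$

*Proof.* By Lemma 9(a), we may assume that $\mu^2<T\le k\mu/400$. In particular, $k$ is large. Put

$$N(s)=\#\{v\in\mathcal L:\|v\|^2\le s\},\qquad\alpha=\sqrt{\mu/200},\qquad L=20\alpha^2=\mu/10.$$

We first prove that

$$N(s+L)\ge2N(s)\qquad(s\le T).\tag{9}$$

For each $i$, fix a multiple $b_i\in[3\alpha,3\alpha+4\pi]$ of the $i$th step. A point $v$ with $\|v\|^2\le s\le k\alpha^2/2$ has at least $k/2$ coordinates with $|v_i|\le\alpha$. Adding $b_i$ to such a coordinate gives a point $v'\in\mathcal L$ with $2\alpha\le v_i'\le4\alpha+4\pi$. For large $\mu$, this implies $\|v'\|^2\le s+L$.

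The pair $(v',i)$ determines $v$. Each $v'$ has at most $(s+L)/(4\alpha^2)\le k/8+5\le k/4$ coordinates that are at least $2\alpha$. Hence $\frac k2N(s)\le\frac k4N(s+L)$, which is (9).

Write $t=T-\|v\|^2$ and $N_0=N(T-\mu^2/4)$. By (9), at least $N_0/2$ points satisfy $\mu^2/4\le t<\mu^2/4+L$. By Lemma 9(b), they contribute at least $4^{-\mu-1}N_0D$.

Negative terms require $t>\mu^2$. For $l\ge1$, iterating (9) shows that the number of points with $l\mu^2<t\le(l+1)\mu^2$ is at most

$$N(T-l\mu^2)\le2^{-\lfloor(l-1/4)\mu^2/L\rfloor}N_0\le2^{-7l\mu}N_0.$$

By Lemma 9(c) and $l+1\le2^l$, the negative terms have total modulus at most $6\sqrt\mu\,N_0D\sum_{l\ge1}2^{-6l\mu}$. For large $\mu$, this is at most $4^{-\mu-1}N_0D$. ∎

**Lemma 11.** *The pair $(A,\ell)$ is monotone up to $z$ whenever $z^2\le\max\{\mu^2,\,(|A|-1)\mu/400\}$.*

*Proof.* Let $0<R\le z$. The vector $X=(\rho_iRv_i)_{i\in A}$ has density proportional to $(R^2-\sum_i\xi_i^2/\rho_i^2)_+^{m-1}$. The derivative of (6) is

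$$-\frac1R\sum_{i\in A}\mathbb E\Big[f'\Big(\sum_{l\in A}\cos X_l\Big)X_i\sin X_i\Big].$$

Reduce $X$ modulo $2\pi$. Up to a positive factor, the $i$th expectation becomes

$$\int_{[-\pi,\pi]^A}f'\Big(\sum_l\cos\theta_l\Big)\,\sin\theta_i\sum_{v\in\mathcal L}h(\rho_i^2R^2-\|v\|^2,\theta_i)\,d\theta,\qquad\mathcal L=\prod_{l\ne i}\frac{\rho_i}{\rho_l}(\theta_l+2\pi\mathbb Z).$$

The steps of $\mathcal L$ are at most $4\pi$. The integrand is even in $\theta_i$, and it is nonnegative for $\theta_i\in[0,\pi]$ by Lemma 10. ∎

We can now prove the theorem. Let $A,B$ be disjoint and nonempty, and put $r=d-|A|-|B|$. Split $r$ as evenly as possible into $\ell+\ell'$. Both resulting values of $\mu$ are at least $r/4$. Lemmas 8 and 11 then provide an absolute constant $q_0\ge8$ such that

$$S_A+S_B\preceq S_A\oplus S_B\quad\text{if }r\ge q_0\text{ and }z^2\le\max\Big\{\frac{r^2}{16},\ \frac{(\min\{|A|,|B|\}-1)\,r}{1600}\Big\}.\tag{10}$$

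Detaching one feature at a time, we deduce that

$$S_A\preceq\bigoplus_{i\in A}S_{\{i\}}\quad\text{if }d-|A|\ge q_0\text{ and }z\le(d-|A|)/4.\tag{11}$$

This gives the range $q/4$, which contains the range $\sqrt{dq}/100$ when $q\ge d/600$.

Suppose that $q<d/600$ and $z^2\le dq/10^4$. Split the features into groups of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Since $\lfloor p/2\rfloor-1\ge d/4$, (10) applies with $r=q$. Each group has at most $d/2$ elements and $z\le d/8$, so (11) applies to each of them. ∎

## D Proof of Theorem 5

From now on all $\rho_i=1$ and $d$ is large. We write $j=j_\nu$.

### D.1 The density on the torus

Let $1\le p\le d-8$. Denote by $W_p$ the density of $(zu_1,\dots,zu_p)\bmod2\pi$ with respect to the uniform probability on the torus. It is continuous, and its Fourier coefficients are $j(z\|n\|)$ for $n\in\mathbb Z^p$. Let $Q_K$ be its Fourier sum over $\|n\|^2\le K$. In particular,

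$$Q_2(\theta)=1+2j(z)\sum_l\cos\theta_l+4j(\sqrt2z)\sum_{l<l'}\cos\theta_l\cos\theta_{l'}.$$

For $\lambda\in[d/4,d/2]$, put

$$a=\frac{z^2}{4\lambda}\in[\tau/2,\tau],\qquad M_\lambda=\frac{\Gamma(d/2)\,e^\lambda\lambda^{1-d/2}}{2\pi}.$$

Stirling's formula gives $M_\lambda\ge M_\nu\ge1$ and $M_{d/2}\le\sqrt d$.

Apply Laplace's formula $1/\Gamma(c)=\frac1{2\pi i}\int_{\Re s=\lambda}e^ss^{-c}\,ds$ termwise to the power series of $j$. This yields

$$j(z\|n\|)=M_\lambda\int_{\mathbb R}e^{i\lambda\omega}(1+i\omega)^{-d/2}e^{-a\|n\|^2/(1+i\omega)}\,d\omega.\tag{12}$$

For real $\theta$, define

$$\varphi(\omega,\theta)=(1+i\omega)^{-1/2}\sum_{n\in\mathbb Z}e^{-an^2/(1+i\omega)+in\theta}=\sqrt{\frac\pi a}\sum_{\xi\in\theta+2\pi\mathbb Z}e^{-(1+i\omega)\xi^2/(4a)}.\tag{13}$$

The two expressions agree by Poisson summation. For large $a$, they show that $|\varphi(\omega,\theta)|\le\varphi(0,\theta)\le1+3e^{-a}$. It follows that

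$$W_p(\theta)=M_\lambda\int_{\mathbb R}e^{i\lambda\omega}(1+i\omega)^{-q/2}\prod_{l=1}^p\varphi(\omega,\theta_l)\,d\omega.\tag{14}$$

Indeed, the integral converges absolutely and uniformly in $\theta$, and by (12) both sides have the same Fourier coefficients.

**Lemma 12.** *There is an absolute constant $\delta>0$ such that, for large $a$:*

*(a) $|\varphi(\omega,\theta)|\le1/e$ whenever $100\le|\omega|\le a/100$;*

*(b) $\varphi(\cdot,0)$ has period $P=2a/\pi$, and $|\varphi(\omega,0)|\le1-\delta$ whenever $\operatorname{dist}(\omega,P\mathbb Z)\ge100$.*

*Proof.* (a) Use $\sum_ne^{-bn^2}\le1+\sqrt{\pi/b}$ with $b=a/(1+\omega^2)$. This gives

$$|\varphi(\omega,\theta)|\le(1+\omega^2)^{-1/4}+\sqrt{\pi/a}\,(1+\omega^2)^{1/4}\le0.3.$$

(b) By (13),

$$\varphi(\omega,0)=\sqrt{\pi/a}\,\sum_{k\in\mathbb Z}e^{-\pi^2k^2/a}\,e^{-2\pi ik^2\omega/P}.$$

This function has period $P$ and its modulus is even. By (a), it remains to treat $a/100\le\omega\le P/2$.

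First let $\omega=P/2-v$ with $0\le v\le a/100$. Poisson summation gives

$$\varphi(\omega,0)=(1-iv)^{-1/2}\sum_ne^{-a(n+1/2)^2/(1-iv)}.$$

For $b>0$, we have

$$\sum_ne^{-b(n+1/2)^2}=\sqrt{\pi/b}\,\sum_k(-1)^ke^{-\pi^2k^2/b}\le\sqrt{\pi/b}.$$

Hence $|\varphi(\omega,0)|\le\sqrt{\pi/a}\,(1+v^2)^{1/4}\le0.2$.

In the remaining range, $2\omega/P\in[\pi/100,\,1-\pi/100]$. The phases $2\pi k^2\omega/P$ have second difference $4\pi\omega/P$, which stays away from $2\pi\mathbb Z$. By compactness, any three consecutive phase factors have a sum of modulus at most $3-\delta'$, with $\delta'>0$ absolute. The Gaussian weights have total mass $1+o(1)$ and total variation $O(a^{-1/2})$. Grouping the terms in triples gives $|\varphi(\omega,0)|\le1-\delta'/3+o(1)$. ∎

Let $I(\theta)$ be the integral in (14) restricted to $|\omega|\ge a/100$, without the factor $M_\lambda$.

**Lemma 13.** *There is an absolute constant $C_1\ge20$ such that, if $\tau\ge C_1\log d$ and $z\le\nu$, then*

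$$\|W_p-Q_2-M_\lambda I\|_\infty\le M_\lambda\,d^{-5}j(z)^2,\qquad\|I\|_\infty\le2\,(a/100)^{1-q/2}.$$

*Proof.* The second bound follows from $(1+3e^{-a})^p\le2$ and $q\ge8$.

For the first, take $K=10^5$. There are at most $(2d+1)^K$ vectors $n$ with $\|n\|^2\le K$. By (12) and (14), $(W_p-Q_K)/M_\lambda-I$ is the sum of three contributions.

- *The terms $\|n\|^2>K$ on $|\omega|\le100$.* Here $b=a/(1+\omega^2)\ge\tau/20002\ge2\log d$ if $C_1$ is large. The integrand is at most
$$\sum_{\|n\|^2>K}e^{-b\|n\|^2}\le e^{-bK/2}(1+3/d)^d\le e^{3-2\tau}.$$
- *The integrand of (14) on $100\le|\omega|\le a/100$.* It is at most $e^{-d}$ by Lemma 12(a), so it contributes at most $de^{-d}$.
- *The terms of $Q_K$ on $|\omega|\ge100$.* They contribute at most
$$(2d+1)^K\int_{|\omega|\ge100}|\omega|^{-d/2}\,d\omega\le(2d+1)^Ke^{-d}.$$

In addition, Lemma 7(a), (b) and (5) give

$$\|Q_K-Q_2\|_\infty\le3\sqrt d\,(2d+1)^Ke^{-\tau/3}j(z)^2.$$

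By Lemma 7(b) and (4), $j(z)^2\ge e^{-5\tau/4}\ge e^{-5d/16}$. All four errors are therefore $o(d^{-5}j(z)^2)$ when $C_1$ is large enough. ∎

Under the hypotheses of this lemma, Lemma 7(c) also gives $j(z)\le e^{-\tau/2}\le d^{-10}$.

### D.2 Domination below the threshold

Put $C_0=10^4C_1$ and fix $\varepsilon\in(0,1)$. Let $q\ge C_0\log d$ and $z\le(1-\varepsilon)z_*$. By the convexity of $\psi$ on $[0,1]$,

$$j(z)^2\ge e^{-\Lambda(z)}\ge q^{-(1-\varepsilon)q/2}.$$

By Theorem 3, we may assume that $\tau\ge q/10^4\ge C_1\log d$. Apply Lemma 13 with $\lambda=d/2$. Since $\log d=O(q)$,

$$M_\lambda\|I\|_\infty\le q^{-(1-o(1))q/2}\le d^{-5}j(z)^2.$$

Thus $W_p=Q_2+O(d^{-4}j(z)^2)$ uniformly. Integrating out coordinates gives the same expansion for every $W_k$ with $k\le p$.

Put $\gamma=j(z)^2-j(\sqrt2z)$. Lemma 7(d) gives $\gamma\ge j(z)^2/(4d)$ and $|j(\sqrt2z)|\le j(z)^2$. For $k<p$, multiplying the expansions yields

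$$W_{k+1}(\theta)-W_k(\theta_1,\dots,\theta_k)W_1(\theta_{k+1})=-4\gamma\cos\theta_{k+1}\sum_{l\le k}\cos\theta_l+E(\theta),\tag{15}$$

where $\|E\|_\infty=O(d^{-4}j(z)^2)\le\gamma$. The function $E$ has mean zero in $\theta_{k+1}$, and also in $(\theta_1,\dots,\theta_k)$. Indeed, this is true of the left side of (15) and of the first term on the right.

Write $\langle\cdot\rangle$ for the uniform average on the torus. We claim that a smooth function $F$ of $(\cos\theta_l)_l$ that is nondecreasing in each argument satisfies

$$\big\langle|F-\langle F\rangle|\big\rangle\le2\,\mathcal J(F),\qquad\mathcal J(F):=\sum_l\langle F\cos\theta_l\rangle.\tag{16}$$

In one variable, $F$ is a constant plus a positive mixture of indicators of sets $\{|\theta|<t\}$. For such an indicator, (16) is the elementary inequality $t(\pi-t)/\pi\le\sin t$ on $[0,\pi]$. In several variables, let $\Pi_l$ denote averaging in $\theta_l$. Then

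$$F-\langle F\rangle=\sum_l\Pi_1\cdots\Pi_{l-1}(F-\Pi_lF),$$

and each $\Pi_l$ contracts $L^1$. This proves (16).

Now let $f,g$ be smooth and nondecreasing. Put $F=f(\sum_{l\le k}\cos\theta_l)$ and $G=g(\cos\theta_{k+1})$. By (15) and (16), their covariance under $W_{k+1}$ equals

$$-4\gamma\,\mathcal J(F)\mathcal J(G)+\big\langle(F-\langle F\rangle)(G-\langle G\rangle)E\big\rangle\le4\big(\|E\|_\infty-\gamma\big)\mathcal J(F)\mathcal J(G)\le0.$$

Lemma 8(a) and induction on $k$ give $\tilde k_{ORF}\preceq\tilde k_{IID}$. Hence $Z(p,d)\ge(1-\varepsilon)z_*$.

### D.3 The arithmetic obstruction

**Lemma 14.** *Let $d$ be large, $q\ge8$ and $q\log q\le d$. Suppose that*

$$\tau_0\ge\max\{q,\,C_1\log d\},\qquad d(\tau_0+1)\le\nu^2,\qquad\Lambda(\sqrt{d\tau_0})\ge\tfrac q2\log(\tau_0+1)+4\log d.$$

*Then $Z(p,d)\le\sqrt{d(\tau_0+1)}$.*

*Proof.* As $t\to\infty$, the probability measure proportional to $e^{t\sum_l\cos\theta_l}d\theta$ concentrates at $0$. If $W_p(0)>W_1(0)^p$, it follows that $\mathbb Ee^{tp\tilde k_{ORF}}>\mathbb Ee^{tp\tilde k_{IID}}$ for large $t$. We find a value $\tau\in[\tau_0,\tau_0+1]$ at which $W_p(0)>W_1(0)^p$.

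Since $q=o(d)$, we may take $\lambda=p/2$. Then $P\in[\tau/\pi,\,2\tau/\pi]$ and $\lambda P=z^2/(2\pi)$. As $\tau$ runs over $[\tau_0,\tau_0+1]$, the phase $\lambda P-\frac q2\arctan P$ increases by at least $d/(2\pi)-\pi q/4\ge2\pi$. We can therefore choose $\tau$ so that

$$e^{i\lambda P}(1+iP)^{-q/2}=|1+iP|^{-q/2}=:\beta\ge\tau^{-q/2}.$$

We estimate the real number $I(0)$ using the intervals $|\omega-lP|\le100$, $l\in\mathbb Z\setminus\{0\}$.

*Outside these intervals.* Lemma 12(b) bounds the contribution by

$$(1-\delta)^p(a/100)^{1-q/2}\le(1-\delta)^p\,d\,e^{O(q)}\beta=o(\beta/\sqrt p).$$

*The intervals $l=\pm1$.* On any of the intervals, write $\omega=lP+v$. Periodicity and the first expression in (13) give $\varphi(\omega,0)=(1+iv)^{-1/2}(1+O(d^{-2}))$. For $l=1$, the integrand is therefore

$$(1+o(1))\,\beta\,\Big(1+\frac{iv}{1+iP}\Big)^{-q/2}e^{ipv/2}(1+iv)^{-p/2}.$$

The factor with exponent $-q/2$ is $e^{O(|v|)}$, because $q\le\tau\le\pi P$. Substitute $v=w/\sqrt p$. The product of the last two factors tends to $e^{-w^2/4}$ and has modulus at most $e^{-cw^2}$. By dominated convergence, this interval contributes $(1+o(1))\beta\sqrt{4\pi/p}$. The interval $l=-1$ contributes the complex conjugate.

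*The intervals $|l|\ge2$.* Here $|1+i\omega|\ge0.99\,|l|\,|1+iP|$. Since $q\ge8$, their total contribution has modulus at most

$$(2+o(1))\,\beta\sqrt{4\pi/p}\,\sum_{l\ge2}(0.99\,l)^{-4}\le0.2\,\beta\sqrt{4\pi/p}.$$

Altogether, $I(0)\ge2\beta/\sqrt d$.

On the other hand, Lemma 7(a) and the hypothesis on $\Lambda$ give $j(z)^2=O(d^{-3}\beta)$. Lemma 13, Lemma 7(d) and $M_\lambda\ge1$ then imply

$$W_p(0)\ge1+2pj(z)+\beta/\sqrt d-O(d^2j(z)^2).$$

Finally, apply Lemma 13 with one feature and $\lambda=d/2$. In that case $M_\lambda\|I\|_\infty\le e^{-d}\le j(z)^2$, so $W_1(0)=1+2j(z)+O(j(z)^2)$. Hence

$$W_1(0)^p=1+2pj(z)+O(d^2j(z)^2).$$

Since $d^2j(z)^2=O(\beta/d)$, we conclude that $W_p(0)>W_1(0)^p$. ∎

### D.4 The variance obstruction

**Lemma 15.** *For every $\varepsilon>0$ and all large $d$, one has $Z(p,d)\le(1+\varepsilon)\nu$ for all $2\le p\le d$.*

*Proof.* We use Debye's expansion (DLMF 10.19.6). Uniformly for $s$ in compact subsets of $(1,\infty)$,

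$$J_\nu(\nu s)=\sqrt{\frac2{\pi\nu}}\,(s^2-1)^{-1/4}\Big[\cos\Big(\nu\sqrt{s^2-1}-\nu\arccos\tfrac1s-\tfrac\pi4\Big)+O(1/\nu)\Big].$$

Put $z=\nu s+t$ with $t$ bounded. Up to $o(1)$, the phases of $J_\nu(z)$ and $J_\nu(\sqrt2z)$ are affine in $t$, with slopes

$$c_1=\sqrt{1-s^{-2}},\qquad c_2=\sqrt{2-s^{-2}}.$$

The ratio $c_2/c_1$ is continuous and tends to infinity as $s\downarrow1$. We may therefore fix $s\in(1,1+\varepsilon)$ with $c_2/c_1\in\frac23+2\mathbb Z$.

The function $J_\nu(z)$ vanishes at three points $t=t_0+k\pi/c_1+o(1)$, $k=0,1,2$, where $t_0=O(1)$. At these points the phases of $J_\nu(\sqrt2z)$ are spaced by $2\pi/3+o(1)$ modulo $2\pi$. One of them has cosine at least $\frac12-o(1)$. There $j(z)=0<j(\sqrt2z)$, so (2) is positive. ∎

### D.5 End of the proof

Fix $\varepsilon\in(0,\frac12)$ and let $q\ge C_0\log d$.

If $(1+2\varepsilon)z_*>\nu$, Lemma 15 gives $Z(p,d)\le(1+\varepsilon)(1+2\varepsilon)z_*$.

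Otherwise, $\Lambda(z_*)=\frac12q\log q$ and $q\log q\le d$. Put $\tau_0=(1+\varepsilon)^2z_*^2/d$. By (4), $\tau_0\asymp q\log q$. For large $d$, this gives

$$\tau_0\ge\max\{q,\,C_1\log d\},\qquad\sqrt{d(\tau_0+1)}\le(1+2\varepsilon)z_*\le\nu.$$

By convexity and $\log d=O(q)$,

$$\Lambda(\sqrt{d\tau_0})\ge(1+\varepsilon)\tfrac q2\log q\ge\tfrac q2\log(\tau_0+1)+4\log d.$$

Lemma 14 now gives $Z(p,d)\le(1+2\varepsilon)z_*$. Together with Section D.2, this proves (3).

For $8\le q\le C_0\log d$, take $\tau_0=C_1(\log d+q\log q)$. By (4), $\Lambda(\sqrt{d\tau_0})\ge\tau_0$, while

$$\tfrac q2\log(\tau_0+1)\le\tfrac q2\log q+\tfrac12(\tau_0+1).$$

Since $C_1\ge20$, the hypotheses of Lemma 14 hold for large $d$. This proves the last assertion of the theorem. ∎
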